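# Class symmetry breaking and block designs in the coding schemes of shallow sigmoidal networks on orthogonal inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the Bayesian posterior of a non-lazy sigmoidal network, the hidden neurons fall into groups, each activated by its own subset of the classes. If the task treats all classes alike, does this coding scheme do so too? We answer the question rigorously for one hidden layer of erf units, orthonormal inputs, and $m\ge6$ classes of equal size with one-hot targets. The temperature is small and fixed, and the width $N$ and sample size $P$ tend to infinity. Below a finite critical load $P/N$, all codes that leave a neuron silent on $\lfloor m/2\rfloor$ classes are equally frequent, as saddle-point theory predicts. Above it, the symmetry between the classes breaks spontaneously, although the class-averaged kernel does not change. The cause is a fluctuation determinant that the saddle point omits. If a Hadamard matrix of order $m+1$ exists, the transition is discontinuous, and as the load diverges the network retains only $m$ codes, which form a Hadamard design. For seven classes this is the Fano plane. On other open sets of targets the same mechanism selects Steiner systems and other symmetric designs, whenever these exist.

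## I. Introduction

A kernel records how similar two inputs look to a population of neurons, but not how the population divides the work. Van Meegen and Sompolinsky [1] described this division for Bayesian networks in the non-lazy regime. They called the set of classes that activate a neuron its code, and the collection of codes a coding scheme. In sigmoidal networks they found redundant schemes, in which each code is shared by a finite fraction of the neurons. The fractions follow from a saddle-point approximation whose dimension grows with the number of examples.

Much related work describes the kernel or the predictor. For a fixed number of examples $P$ and large width $N$, there are saddle-point theories [2] and rigorous large deviation principles [3, 4]. At fixed load $\alpha=P/N$ and standard scaling, the kernel is renormalized [5, 6], and a few neurons can condense at high load [7]. In non-lazy scaling, first-order transitions to specialized neurons have been found [8]. None of these works addresses the choice between coding schemes that share a kernel.

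Such a choice arises as soon as there are many classes. Fitting the targets fixes how often each *pair* of classes activates the same neuron. That leaves a whole polytope of schemes, all with the same leading-order free energy. The toy tasks of [1] have at most three classes, too few to expose this freedom. We therefore ask which scheme the posterior picks, and whether it respects the symmetry of the task.

In this paper we answer this for one hidden layer and orthonormal inputs. We first derive the large deviation law of the code fractions at any load $\alpha\in(0,\infty]$. It contains the entropy of mixing the codes and a second term that favors uneven schemes. For balanced sigmoidal tasks with at least six classes, we show that their competition produces a phase transition. We then identify the high-load schemes as classical block designs, whenever designs with the right parameters exist. The proofs are in the appendices.

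## II. Results

### A. Setup

#### 1. Weight Posterior

We use the one-hidden-layer model of [1]. There are $m$ classes and $m$ outputs. The $P$ inputs are orthonormal, meaning that their input kernel is the identity, so the input dimension is at least $P$. The output on input $\mu$ is
$$f_\mu=\frac1N\sum_{i=1}^N a_i\,\phi(z_{i\mu})\in\mathbb R^m. \tag{1}$$
Under the prior, the preactivations $z_{i\mu}$ are independent standard Gaussians, and the readouts $a_i$ are independent $\mathcal N(0,I/P)$ vectors. Class $c$ contains $p_cP$ inputs, with fixed $p_c>0$. Its target $y_c$ has the entry $y_+$ at position $c$ and $y_-$ elsewhere. The posterior is the prior reweighted by
$$\exp\Big(-\frac N{2T}\sum_{\mu=1}^P|y_{c(\mu)}-f_\mu|^2\Big), \tag{2}$$
where $c(\mu)$ is the class of input $\mu$ and $T>0$ is the rescaled temperature.

**Scaling limit:** We let $N,P\to\infty$ with $P/N\to\alpha\in(0,\infty]$, keeping $m$, $T$ and the targets fixed. Convergence is always in posterior probability. An event is *negligible* if its probability is eventually below $e^{-CP}$ for every $C$.

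#### 2. Kernel and Coding Schemes

Let $\bar h_{ic}$ be the activation of neuron $i$ averaged over the inputs of class $c$. The class-averaged kernel is $K_{cd}=N^{-1}\sum_i\bar h_{ic}\bar h_{id}$. It is convenient to describe a code by its complement, the *silent set* $\{c:\bar h_{ic}<1/2\}$. Table I lists the combinatorial terms that we need [9].

| Term | Definition |
|---|---|
| scheme | A probability distribution $\pi$ on silent sets. |
| complete scheme $u$ | The uniform distribution on all $\ell$-element sets of classes. |
| 2-design | A family of $\ell$-element sets that covers every pair of classes equally often. We identify it with the uniform distribution on its members. |
| Steiner system | A 2-design that covers every pair exactly once. |
| symmetric design | A 2-design with exactly $m$ members. |
| Hadamard design | A symmetric design with $m=2\ell+1$. It exists if and only if there is a Hadamard matrix of order $m+1$. |

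*Table I. Schemes and designs on $m$ classes.*

### B. Law of the Coding Scheme

In this subsection $\phi$ is any bounded nonlinearity. Put $\Lambda(s)=\log\langle e^{s\phi(\xi)}\rangle$ with $\xi\sim\mathcal N(0,1)$. For an $m\times m$ matrix $t$ with columns $t_c$, the single-neuron energy of [1] is
$$E(a\,|\,t)=\tfrac12|a|^2-\sum_cp_c\,\Lambda(t_c\cdot a). \tag{3}$$
In that theory, a neuron with readout $a$ has mean activation $\Lambda'(t_c\cdot a)$ and variance $\Lambda''(t_c\cdot a)$ on class $c$. We call $t$ *self-consistent* if some probability measure on the global minima of $E(\cdot\,|\,t)$ satisfies
$$\big\langle a\,\Lambda'(t_c\cdot a)\big\rangle=y_c-Tt_c\qquad\text{for all }c. \tag{4}$$

Suppose that there are finitely many global minima $a^*_\gamma$. The weights $\pi_\gamma$ that solve (4) form a polytope $\Pi$. Define
$$\Sigma_c(\pi)=\sum_\gamma\pi_\gamma\,\Lambda''(t_c\cdot a^*_\gamma)\,a^*_\gamma a_\gamma^{*\top},\qquad G(\pi)=\frac12\sum_cp_c\log\det\big(I+\Sigma_c(\pi)/T\big). \tag{5}$$
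Let $\gamma(i)$ label the minimum nearest to $a_i$, and let $\hat\pi_\gamma$ be the fraction of neurons with label $\gamma$.

**Theorem 1.** *Let $\phi$ be bounded and let $t$ be self-consistent. Suppose that $E(\cdot\,|\,t)$ has finitely many global minima, all with positive definite Hessian. Let $w$ be the probability vector with $w_\gamma\propto\det E''(a^*_\gamma\,|\,t)^{-1/2}$. Then $\hat\pi$ satisfies a large deviation principle under the posterior, with speed $P$ and rate $\mathcal J_\alpha-\min\mathcal J_\alpha$. Here*
$$\mathcal J_\alpha(\pi)=G(\pi)+\frac1\alpha\,\mathrm{KL}(\pi\|w)\quad\text{on }\Pi, \tag{6}$$
*and $\mathcal J_\alpha=\infty$ outside $\Pi$. In particular, $\hat\pi$ concentrates on the minimizers of $\mathcal J_\alpha$. Moreover, outside a negligible event,*
$$\frac1N\sum_{i,c}\big[\bar h_{ic}-\Lambda'(t_c\cdot a^*_{\gamma(i)})\big]^2=O(N^{-1/2}).$$

The term $G$ has a simple origin. Given the readouts, the output on an input of class $c$ fluctuates with covariance $\Sigma_c/N$. The chance that it meets its target is proportional to $\det(T+\Sigma_c)^{-1/2}$, and this factor is paid once per input. The entropy is convex in $\pi$, while $G$ is concave. The entropy therefore pulls the scheme toward the interior of $\Pi$, and $G$ pushes it toward the vertices.

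### C. Sigmoidal Networks

From now on $p_c=1/m$, and $\phi(z)=\frac12[1+\mathrm{erf}(\sqrt\pi z/2)]$ is the sigmoid of [1].

#### 1. Available Codes

The first step is to establish the hypotheses of Theorem 1.

**Proposition 2.** *Let $m\ge6$, and consider either of the following tasks.*

*(i) One-hot targets $y_+\ge1$, $y_-=0$, with $T\le1/(100m)$. In this case put $\ell=\lfloor m/2\rfloor$.*

*(ii) Any $T>0$ and $1\le\ell\le m/2$, with $(y_+,y_-)$ in a nonempty open set that depends on $m,\ell,T$ and is constructed in Appendix B.*

*Then the self-consistent $t$ is unique, is invertible, and commutes with permutations. The minima $a^*_B$ of $E$ are nondegenerate and are indexed by the $\ell$-element sets $B$ of classes. At $a_B^*$, the activation has mean $h_-<1/2$ and variance $\lambda_-$ on the classes in $B$. On the other classes it has mean $h_+>1/2$ and variance $\lambda_+$. Finally, $\lambda_+\ne\lambda_-$, and $\lambda_+>\lambda_-$ in case (i) with $m$ odd.*

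We say that these tasks have *type $\ell$*. Case (i) includes the temperature $T=10^{-4}$ used for sampling in [1], for up to 100 classes.

By the last part of Theorem 1, all but $O(\sqrt N)$ neurons have their label $B$ as their silent set. Thus $\hat\pi$ describes the observed coding scheme. Condition (4) reduces to
$$\sum_{B\supset\{c,d\}}\pi_B=\frac{\ell(\ell-1)}{m(m-1)}\qquad\text{for all }c\ne d, \tag{7}$$
so $\Pi$ is the polytope of weighted 2-designs. All its members have the same class-averaged kernel. For $\ell\le2$ it is a single point, which is why the mechanism below needs at least six classes.

#### 2. Symmetry Breaking

The complete scheme $u$ is the only member of $\Pi$ that is invariant under relabeling the classes. It is also the prediction of the saddle-point approximation of [1] at every load. Indeed, for $T>0$ the exponent in that approximation is strictly concave in the auxiliary field, so its real stationary point is unique and hence symmetric.

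To compare other schemes with $u$, put
$$\nu=\frac{\ell(m-\ell)}{m(m-1)},\qquad q=\frac{\ell-1}{m-2}.$$
Let $1_B$ be the indicator vector of $B$. Let $L_c$ be the restriction of $\nu^{-1}\sum_{B\ni c}\pi_B1_B1_B^\top$ to the subspace $\mathcal S_c=\{e_c,\mathbf 1\}^\perp$. Appendix C shows that the gain $D(\pi)=G(u)-G(\pi)$ equals
$$D(\pi)=-\frac1{2m}\sum_c\log\det\big[I+\epsilon\,(L_c-qI)\big],\qquad\epsilon=\frac{r-1}{1+(r-1)q}. \tag{8}$$
Here $r=(T+\beta\lambda_-)/(T+\beta\lambda_+)$, with a constant $\beta>0$ given in Appendix C. Thus $r\neq1$ compares the noise of silent and active neurons. The gain is nonnegative. It vanishes exactly when all *triples* of classes silence the same fraction of neurons.

**Theorem 3.** *For a task of type $\ell\ge3$, the critical load*
$$\alpha_c=\inf_{\pi\in\Pi,\ D(\pi)>0}\frac{\mathrm{KL}(\pi\|u)}{D(\pi)} \tag{9}$$
*satisfies $0<\alpha_c<\infty$.*

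*(a) If $\alpha<\alpha_c$, then $\hat\pi\to u$.*

*(b) If $\alpha>\alpha_c$, there is $\eta>0$ such that, with probability tending to one, two triples of classes differ by at least $\eta$ in the fraction of neurons that they jointly silence.*

*(c) The class-averaged kernel has the same limit at every load.*

The posterior itself is symmetric. Above $\alpha_c$ it splits into phases, and a typical sample singles out some triples of classes although the task does not.

#### 3. High Load

The largest possible gain can be bounded explicitly. Put $\omega=\min\{1,(\ell-1)^2/(m-\ell)\}$ and
$$D_*=\frac{m-2}2\log\big[1+(r-1)q\big]-\frac{\ell-1}{2\omega}\log\big[1+(r-1)\omega\big]. \tag{10}$$

**Theorem 4.** *For a task of type $\ell\ge3$, we have $D\le D_*$ on $\Pi$. Equality holds exactly for*

- *symmetric designs, if $m\le\ell^2-\ell+1$;*
- *Steiner systems, if $m\ge\ell^2-\ell+1$.*

*Suppose that such a design exists. At $\alpha=\infty$, the distance from $\hat\pi$ to the set of these designs tends to zero. For all large finite $\alpha$, this distance is at most $Ce^{-c\alpha}$ with probability tending to one, where $C,c>0$ do not depend on $\alpha$.*

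The two cases meet at $m=\ell^2-\ell+1$, where the designs are the projective planes. By Proposition 2(ii), for every Steiner system or symmetric design with $3\le\ell\le m/2$ there is an open set of targets on which it minimizes $\mathcal J_\infty$.

#### 4. One-Hot Targets

For the ordinary one-hot task with $m\equiv3\pmod4$, the relevant designs are the Hadamard designs.

**Theorem 5.** *Consider the task of Proposition 2(i) with $m\equiv3\pmod 4$, $m\geq 7$.*

*(a) Suppose that a Hadamard matrix of order $m+1$ exists. At $\alpha=\infty$, all but $o(N)$ neurons share $m$ codes in asymptotically equal proportions, and their silent sets form a Hadamard design. Furthermore,*
$$\alpha_c\le\frac1{D_*}\log\frac{\binom m\ell}m<\alpha_s:=\frac{4(m+1)(m-2)(m-4)}{3(m-1)(m-3)\,\epsilon^2}. \tag{11}$$
*The complete scheme is a local minimum of $\mathcal J_\alpha$ for $\alpha<\alpha_s$. The transition is discontinuous: there is $D_0>0$ such that every minimizer of $\mathcal J_\alpha$ has $D\ge D_0$, for every $\alpha>\alpha_c$.*

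*(b) If no such matrix exists, then at every load a fraction of the neurons bounded away from zero lies outside the $m$ most frequent codes.*

Part (a) applies, for example, when $m+1$ is a power of two or $m$ is a prime power [9].

The smallest case is $m=7$. At low load the network uses all 35 codes that are silent on three classes. At high load it keeps seven, whose silent sets are, up to relabeling,
$$124,\quad235,\quad346,\quad457,\quad561,\quad672,\quad713.$$
These are the lines of the Fano plane. By symmetry, each of the 30 labeled Fano planes has limiting probability $1/30$ at $\alpha=\infty$.

The thresholds become explicit for large targets. If $y_+\to\infty$ and $Ty_+^2\to0$, then $r\to m^2/(m+2)^2$ for odd $m$ (Appendix D). For seven classes, (11) then gives $\alpha_c<23$, while $\alpha_s\approx30$. Appendix D also shows that for fixed one-hot targets, $\alpha_c$ stays away from $0$ and $\infty$ as $T\to0$.

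## III. Discussion

We determined the law of a redundant coding scheme on orthonormal inputs. On balanced sigmoidal tasks with enough classes, the scheme depends on the load, and at high load it is less symmetric than the task.

*Order by disorder.* All schemes in $\Pi$ are degenerate at the leading order $NP$ of the free energy. Fluctuations lift the degeneracy, as they do in frustrated magnets [10]. Determinants proportional to the load are familiar from kernel renormalization [5]. For linear networks, Ref. [1] notes that its saddle point misses a term proportional to $\alpha$, which turns out to be negligible there. In the sigmoidal network the omitted term decides the scheme.

*Permutation symmetry.* The symmetry breaking of [1] concerns permutations of neurons, and it is already present in the complete scheme. Here the symmetry under permutations of classes is broken as well. The order parameter is a third moment of the neurons' responses, so the class-averaged kernel cannot detect it.

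*Neural collapse.* At every load the centered class means form the regular simplex of neural collapse [11]. The transition changes how this simplex is placed relative to the neuron axes. Combinatorial solutions have appeared in unconstrained-feature models of deep networks [12], and temperature can select among degenerate softmax codes [13]. Those works concern loss minimization and the geometry of the class means, which is fixed here.

*Designs.* Classical optimality criteria for block designs depend on pair counts [14], so they cannot separate the members of $\Pi$. The gain $D$ depends on triple counts. Theorem 5 makes Hadamard's conjecture equivalent to the statement that the high-load network uses just $m$ codes for every $m\equiv3\pmod4$, $m\ge7$. This gives no new existence result, and we make no claim that a sampler finds the designs quickly.

*Limitations.* The results concern equilibrium with one hidden layer and orthonormal inputs. Theorems 3–5 also need exactly equal class sizes, and we expect a fixed imbalance to lift the degeneracy already at leading order. The temperature is sent to zero only after $N$ and $P$ diverge. When the design of Theorem 4 does not exist, as for one-hot targets with even $m$, we prove symmetry breaking but do not identify the limiting scheme.

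## Appendix A: Law of the Coding Scheme

We prove Theorem 1. Throughout, $N=O(P)$, and all derivatives of $\Lambda$ are bounded because $\phi$ is bounded.

### 1. Change of Measure

Completing the square gives
$$-\frac N{2T}|y_c-f|^2=-\frac N{2T}|y_c-Tt_c-f|^2+Nt_c\cdot f+\text{const}.$$
The term $Nt_c\cdot f$ is a sum over neurons. Absorb it into the prior, and call the resulting probability measure $Q$. Under $Q$ the neurons are independent, and each readout has density proportional to $e^{-PE(a|t)}$. Given $a_i$, the $z_{i\mu}$ are independent, with densities proportional to $\exp[-z^2/2+(t_{c(\mu)}\cdot a_i)\phi(z)]$.

The posterior is exactly $Q$ reweighted by
$$R=\prod_\mu\exp\Big(-\frac N{2T}|y_{c(\mu)}-Tt_{c(\mu)}-f_\mu|^2\Big)\le1.$$
Given the readouts $A=(a_i)$, the factors are independent. Hence
$$Q[R\,|\,A]=\prod_c\zeta_c(A)^{p_cP}, \tag{A1}$$
where $\zeta_c(A)\le1$ is the conditional mean of one factor from class $c$.

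### 2. Concentration of the Readouts

Let $\rho(a)$ be the distance from $a$ to the nearest minimum. The energy grows quadratically and its minima are nondegenerate, so $E(a|t)-\min E\ge2c_0\rho(a)^2$ for some $c_0>0$. Laplace's method then gives three facts under $Q$:

- The probability of the label $\gamma$ tends to $w_\gamma$.
- Given this label, $\sqrt P(a-a^*_\gamma)$ converges to a centered Gaussian, together with all its moments.
- $Q[e^{c_0P\rho(a)^2}]\le C$.

Define the event $\mathcal G=\{\sum_i\rho(a_i)^2\le\sqrt N\}$. Markov's inequality gives $Q(\mathcal G^c)\le C^Ne^{-c_0P\sqrt N}$, which is negligible.

### 3. Fluctuation Determinant

Write
$$\delta_c(A)=y_c-Tt_c-\frac1N\sum_ia_i\Lambda'(t_c\cdot a_i),\qquad\Sigma_c(A)=\frac1N\sum_i\Lambda''(t_c\cdot a_i)\,a_ia_i^\top.$$
Let $\delta_c(\pi)$ denote the corresponding residual of (4). Replacing $a_i$ by $a^*_{\gamma(i)}$ changes each summand by at most $C[\rho(a_i)+\rho(a_i)^2]$. Therefore, uniformly on $\mathcal G$,
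$$\delta_c(A)=\delta_c(\hat\pi)+o(1),\qquad\Sigma_c(A)=\Sigma_c(\hat\pi)+o(1).$$

Fix $A\in\mathcal G$ and an input $\mu$ of class $c$. The vector $\sqrt N(f_\mu-Q[f_\mu|A])$ is a sum of independent centered terms of norm $O(N^{-1/4})$, with total covariance $\Sigma_c(A)$. Its characteristic function at any fixed $k$ is thus $e^{-k^\top\Sigma_c(A)k/2}+o(1)$, uniformly on $\mathcal G$.

Now write $e^{-|x|^2/2T}=\langle e^{ik\cdot x}\rangle$ with $k\sim\mathcal N(0,I/T)$. Dominated convergence in $k$ gives, uniformly on $\mathcal G$,
$$\zeta_c(A)=\frac{\exp\big(-\frac N2\,\delta_c(A)^\top[T+\Sigma_c(A)]^{-1}\delta_c(A)\big)}{\sqrt{\det[I+\Sigma_c(A)/T]}}+o(1). \tag{A2}$$

### 4. Upper and Lower Bounds

Put $Z(\pi,\eta)=Q[R;\,|\hat\pi-\pi|<\eta]$.

**Outside the polytope:** If $\pi\notin\Pi$ and $\eta$ is small, some $|\delta_c(A)|$ is bounded below on $\mathcal G\cap\{|\hat\pi-\pi|<\eta\}$. Then $\zeta_c=o(1)$ by (A2). By (A1), $P^{-1}\log Z(\pi,\eta)\to-\infty$.

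**Upper bound:** If $\pi\in\Pi$, bound the numerator in (A2) by one. The label counts are multinomial under $Q$, so
$$\lim_{\eta\to0}\limsup P^{-1}\log Z(\pi,\eta)\le-G(\pi)-\alpha^{-1}\mathrm{KL}(\pi\|w).$$

**Lower bound:** If $\pi\in\Pi$, choose integers $n_\gamma$ with sum $N$ and $|n_\gamma-N\pi_\gamma|\le1$. These label counts have $Q$-probability $e^{-N\,\mathrm{KL}(\pi\|w)+o(N)}$. Condition on any labels with these counts, so that the readouts remain independent.

By Taylor expansion and the Gaussian limit above, $a_i\Lambda'(t_c\cdot a_i)$ has variance $O(1/P)$. Its mean differs from its value at $a^*_{\gamma(i)}$ by $o(P^{-1/2})$. Since $\delta_c(\pi)=0$, the conditional mean of $N|\delta_c(A)|^2$ is
$$O(1/N)+o(N/P)+O(1/P)\to0.$$
Also, $\mathcal G$ has conditional probability tending to one, because $\rho(a_i)^2$ has conditional mean $O(1/P)$. So with conditional probability at least $1/2$, (A2) applies and its numerator is $1-o(1)$ for all $c$. This gives $\liminf P^{-1}\log Z(\pi,\eta)\ge-\mathcal J_\alpha(\pi)$.

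The simplex is compact, so these local bounds imply $P^{-1}\log Q[R]\to-\min\mathcal J_\alpha$ and the large deviation principle.

### 5. Activations

Since $R\le1$ and $Q[R]\ge e^{-CP}$, an event that is negligible under $Q$ is negligible under the posterior.

Under $Q$ and given $A$, the $\bar h_{ic}$ are independent averages of $p_cP$ independent bounded variables with mean $\Lambda'(t_c\cdot a_i)$. Hoeffding's inequality bounds the conditional mean of $\exp(c_1P[\bar h_{ic}-\Lambda'(t_c\cdot a_i)]^2)$ by a constant, for some $c_1>0$. As for $\mathcal G$, the sum of these squared deviations is at most $\sqrt N$ outside a negligible event. Combining this with $\mathcal G$ and the Lipschitz continuity of $\Lambda'$ proves the last claim. ∎

## Appendix B: Available Codes

We prove Proposition 2.

### 1. The Nonlinearity

Let $\psi(s)=\log\langle e^{sX}\rangle$ with $X=2\phi(\xi)-1$, so that $\Lambda(s)=s/2+\psi(s/2)$. If $\Phi$ is the standard normal distribution function, then $\phi(z)=\Phi(\sqrt{\pi/2}\,z)$. The density of $X$ on $(-1,1)$ is therefore proportional to
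$$\exp\Big[\tfrac12\big(1-\tfrac2\pi\big)\,\Phi^{-1}\big(\tfrac{1+x}2\big)^2\Big].$$
It is even and increases with $|x|$. We claim that for $s>0$,
$$\psi'''(s)<0,\qquad\psi''(0)\ge\tfrac13,\qquad1-\psi'(s)\le\frac1s,\qquad\psi''(s)\le\frac4{s^2}. \tag{B1}$$

The first claim is an inequality of Griffiths–Hurst–Sherman type [15]. We prove it by the standard single-crossing test for skewness. Let $p$ be the density tilted by $e^{sx}$, with mean $\bar x\in(0,1)$. The function $k(v)=p(\bar x+v)-p(\bar x-v)$ is positive for $0<v<1-\bar x$ and nonpositive for $v>1-\bar x$. Since $\int_0^\infty v\,k(v)\,dv=0$,
$$\psi'''(s)=\int_0^\infty v\,\big[v^2-(1-\bar x)^2\big]\,k(v)\,dv<0.$$

Next, $\psi'(s)$ is the mean of the increasing function $x\tanh(sx)$ on $(0,1)$, with weight $\cosh(sx)$ times the density. By Chebyshev's association inequality, this mean is at least its value for a constant density, which is $\coth s-1/s$. The same comparison gives $\langle X^2\rangle\ge1/3$. Finally, concavity of $\psi'$ gives $\psi''(s)\le\frac2s[1-\psi'(s/2)]\le4/s^2$.

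Below, $\psi^*$ is the Legendre transform of $\psi$ on $(-1,1)$, and $g=(\psi^*)'$ is the inverse function of $\psi'$.

### 2. Self-Consistency

The function
$$t\mapsto\frac1m\sum_c\Big(t_c\cdot y_c-\frac T2|t_c|^2\Big)+\min_aE(a\,|\,t)$$
is strongly concave. By Danskin's theorem, the superdifferential of the last term is the convex hull of the gradients $\nabla_tE(a|t)$ at the minimizing $a$. Hence $t$ is the maximizer exactly when it is self-consistent.

It follows that the self-consistent $t$ exists, is unique, and depends continuously on the targets. By uniqueness it commutes with permutations, and the measure in (4) can be taken permutation invariant. For any such matrix, we mark the eigenvalue on $\mathbf 1$ by $\parallel$ and the eigenvalue on $\mathbf 1^\perp$ by $\perp$.

A critical point of $E$ satisfies $a=th/m$, where $h_c=\Lambda'(t_c\cdot a)$. If $Y$ has columns $y_c$, then (4) reads
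$$Y=t\,(T+K/m),\qquad K=\langle hh^\top\rangle. \tag{B2}$$

Assume that $t_\parallel,t_\perp>0$, and put $\kappa=t_\perp^2/(4m)$ and $\theta=t_\parallel^2/t_\perp^2$. With $h=(\mathbf 1+x)/2$, consider
$$\frac m2|a|^2-a\cdot th+\sum_c\psi^*(x_c),\qquad a\in\mathbb R^m,\ x\in(-1,1)^m.$$
Minimizing over $x$ gives $mE(a|t)$. Minimizing over $a$ gives, with $S=\sum_cx_c$,
$$V(x)=\sum_cU(x_c)+\frac{\kappa(1-\theta)}{2m}S^2-\kappa\theta S+\text{const},\qquad U(x)=\psi^*(x)-\frac\kappa2x^2. \tag{B3}$$
Both partial minima are unique and nondegenerate. So the global minima of $E$ and $V$ correspond to each other. Nondegeneracy carries over, because the two Hessians are Schur complements of the same matrix.

Since $V(x)-V(-x)=-2\kappa\theta S$, every global minimum has $S\ge0$. For $\theta<1$, the terms of (B3) that involve $S$ equal $\frac{\kappa(1-\theta)}{2m}(S-S_0)^2$ up to a constant, where $S_0=m\theta/(1-\theta)$.

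### 3. The Minima

Let $m\ge6$, $1\le\ell\le m/2$, $\kappa>5m/2$ and $0<\theta<1$. Assume one of the following:
$$\text{(a)}\ \ m-2\ell<S_0<m-2\ell+\tfrac13,\qquad\text{(b)}\ \ m-2\ell=1\ \text{ and }\ 0<S_0<\tfrac13. \tag{B4}$$
Let $x$ be a global minimum of $V$.

**Saturation:** As a function of $x_c$ alone, $V$ equals $\psi^*(x_c)-\kappa'x_c^2/2-\eta x_c$ up to a constant, for some real $\eta$. Here $\kappa'=\kappa[1-(1-\theta)/m]\ge5\kappa/6>12.5$.

Since $g'(0)\le3<\kappa'$, the second-order condition excludes $x_c=0$. Comparing $x_c$ with $-x_c$ gives $\eta x_c\ge0$. Stationarity then gives $g(|x_c|)\ge\kappa'|x_c|$, that is, $\psi'(\kappa'|x_c|)\le|x_c|$.

By (B1), $\psi'(0.9\kappa')>0.9$. By concavity, $\psi'(\kappa'v)>v$ for all $v\in(0,0.9]$. Thus $|x_c|>0.9$, and $|x_c|$ lies in the interval $J=\{v:g(v)\ge3\kappa/4\}$. For $v\in J$, (B1) gives
$$1-v<\frac8{15m},\qquad U''(v)\ge\frac{9\kappa^2}{64}-\kappa>0. \tag{B5}$$

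So $V$ has a positive definite Hessian on every product of intervals $\pm J$. Each sign pattern therefore carries at most one global minimum, and that minimum is nondegenerate. By symmetry, its positive coordinates share a value $x_+$ and its negative coordinates share a value $-x_-$.

**Number of silent classes:** Let $j=\sum_c\operatorname{sign}x_c$. By (B5), $|S-j|<8/15$. In particular $j\ge0$.

Flipping the sign of one coordinate leaves $\sum_cU(x_c)$ unchanged, so it cannot bring $S$ closer to $S_0$. If $S>S_0$, there is a positive coordinate to flip. If $S<S_0$, there is a negative one, because $S_0<m-5/3$. In both cases $|S-S_0|<1$. Hence $|j-S_0|<23/15$.

Since $j\equiv m\pmod2$ and $j\ge0$, either alternative in (B4) forces $j=m-2\ell$. The global minima are thus the permutations of one vector with exactly $\ell$ negative entries. We put $h_\pm=(1\pm x_\pm)/2$.

**Unequal variances:** Stationarity reads
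$$U'(x_\pm)=\pm\kappa b,\qquad b=(1-\theta)(S_0-S)/m. \tag{B6}$$
If $x_+=x_-$, then $b=0$, so $S_0=S=(m-2\ell)x_+\le m-2\ell$. This is impossible in case (a). In case (b) we have $S>7/15>S_0$. Then $b<0$, and $x_+<x_-$ because $U'$ increases on $J$.

Finally, $\lambda_\pm=\psi''(g(x_\pm))/4$ is strictly decreasing in $x_\pm$ by (B1). So $\lambda_+\ne\lambda_-$, and $\lambda_+>\lambda_-$ in case (b).

### 4. The Targets

**One-hot targets:** Here $Y=y_+I$, so (B2) shows that $t_\parallel,t_\perp>0$. Since $h\in[0,1]^m$, we have $K_\perp\le m/[4(m-1)]$. Since $S\ge0$, we have $K_\parallel\ge m/4$. Our assumptions give $4T+1/(m-1)\le1.24/m$. Thus (B2) yields
$$t_\perp\ge\frac{4m}{1.24},\qquad\frac{t_\parallel}{t_\perp}\le\frac{1.24}m.$$
Therefore $\kappa>5m/2$ and $0<S_0<1/3$. With $\ell=\lfloor m/2\rfloor$, this is case (a) for even $m$ and case (b) for odd $m$.

**Other targets:** Given $\ell$ and $T$, choose $t_\parallel,t_\perp>0$ with $\kappa>5m/2$ and with $S_0$ as in (a). Define $Y$ by (B2), using the uniform measure on the minima. Then $t$ is self-consistent for $Y$. The conditions on $t$ are open, and $t$ depends continuously on the targets. Hence the conditions hold on an open set of pairs $(y_+,y_-)$. ∎

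## Appendix C: Symmetry Breaking and Designs

### 1. Reduction to the Silent Sets

The vector of mean activations at the minimum $B$ is $h_B=H1_B$, where
$$H=\frac{h_+}\ell\mathbf 1\mathbf 1^\top-(h_+-h_-)I.$$
The readout is $a^*_B=\tilde H1_B$ with $\tilde H=tH/m$. Both matrices are invertible and commute with permutations. By symmetry, $w=u$ and $u\in\Pi$.

Condition (4) prescribes the matrix $\tilde H\Gamma H$, where $\Gamma=\sum_B\pi_B1_B1_B^\top$. So it says that $\Gamma$ has the same value as for $u$, which is (7). This $\Gamma$ is positive definite, with $\Gamma_\perp=\nu$. The class-averaged kernel converges to $H\Gamma H$ at every load, which proves Theorem 3(c).

With $\Gamma_c=\sum_{B\ni c}\pi_B1_B1_B^\top$, we have
$$\Sigma_c=\tilde H\big[\lambda_+\Gamma+(\lambda_--\lambda_+)\Gamma_c\big]\tilde H,\qquad\Gamma_ce_c=\Gamma e_c,\qquad\Gamma_c\mathbf 1=\ell\,\Gamma e_c. \tag{C1}$$
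Hence $\Gamma_c$ and $\Sigma_c$ preserve the decomposition $\mathbb R^m=\operatorname{span}(e_c,\mathbf 1)\oplus\mathcal S_c$. Their blocks on the first summand do not depend on $\pi\in\Pi$. On $\mathcal S_c$,
$$T+\Sigma_c=(T+\beta\lambda_+)\,[I+(r-1)L_c],\qquad\beta=\nu\,t_\perp^2(h_+-h_-)^2/m^2.$$

Since $0\le\Gamma_c\le\Gamma$, we have $0\le L_c\le I$. For $B\ni c$, the projection of $1_B$ on $\mathcal S_c$ has squared norm $(\ell-1)(m-\ell)/(m-1)$. These sets have total weight $\ell/m$, so
$$\operatorname{tr}L_c=\ell-1. \tag{C2}$$
By symmetry $L_c=qI$ at $\pi=u$, and (8) follows.

For a triple $\tau$ of classes, let $\Delta(\tau)=\sum_{B\supset\tau}(\pi_B-u_B)$. The $(d,e)$ entry of $\Gamma_c(\pi)-\Gamma_c(u)$ is $\Delta(\{c,d,e\})$ if $c,d,e$ are distinct, and zero otherwise. Therefore
$$\sum_c\|L_c-qI\|_F^2=\frac6{\nu^2}\sum_\tau\Delta(\tau)^2. \tag{C3}$$

### 2. The Critical Load

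We prove the rest of Theorem 3. The gain $D$ is convex. Each $L_c-qI$ is traceless. Also, $x-\log(1+x)$ is comparable to $x^2$ on compact subsets of $(-1,\infty)$. So by (8) and (C3), $D(\pi)$ is bounded above and below by positive multiples of $\sum_\tau\Delta(\tau)^2$. The upper bound and Pinsker's inequality give $\alpha_c>0$.

For finiteness we use a standard trade. Choose three disjoint pairs of classes and $\ell-3$ further classes, which is possible since $m\ge\ell+3$. Form eight $\ell$-sets by adding one member of each pair to the further classes. Give them signs that change whenever the choice in one pair changes.

Any set of at most two classes misses one of the pairs. The signed sum over its supersets therefore vanishes. For a triple that meets all three pairs, the signed sum is $\pm1$. Adding a small multiple of this signed measure to $u$ gives a point of $\Pi$ with $D>0$. Thus $\alpha_c<\infty$.

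Now $\mathcal J_\alpha(\pi)-\mathcal J_\alpha(u)=\mathrm{KL}(\pi\|u)/\alpha-D(\pi)$. For $\alpha<\alpha_c$, this is positive for all $\pi\ne u$. For $\alpha>\alpha_c$ its minimum is negative, so $D>0$ on the compact set of minimizers. There $\Delta$ is nonzero and sums to zero over the triples. Theorem 1 now gives (a) and (b). ∎

### 3. The Extremal Schemes

We prove Theorem 4. Fix $c$, and let $M_c$ be the matrix indexed by $d,e\ne c$ with entries
$$(M_c)_{de}=\frac{\pi(B\supset\{c,d,e\})}{(\ell-1)\,\pi(B\supset\{c,d\})}.$$
By (7) it is symmetric and stochastic. Its restriction to the vectors with zero sum is $\frac{m-\ell}{(\ell-1)^2}L_c$. Together with $0\le L_c\le I$, this places the spectrum of $L_c$ in $[0,\omega]$.

On that interval, strict concavity gives
$$\log[1+(r-1)x]\ge\frac x\omega\log[1+(r-1)\omega],$$
with equality only at the endpoints. Summing over the eigenvalues and using (C2) gives $D\le D_*$. Equality holds exactly when every $L_c/\omega$ is a projection.

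**Steiner systems:** Let $m\ge\ell^2-\ell+1$. Equality means that every $M_c$ is a projection. A symmetric stochastic projection is a direct sum of constant blocks, since the eigenvalue one is simple on each irreducible block. The diagonal entries of $M_c$ equal $1/(\ell-1)$. So each $\pi(B\supset\{c,d,e\})$ is either $0$ or $\pi(B\supset\{c,d\})$.

Thus all sets in the support of $\pi$ that contain a given pair coincide. The support is a Steiner system, and by (7) its members have equal weight. Conversely, a Steiner system gives matrices $M_c$ of this form.

**Symmetric designs:** Let $m\le\ell^2-\ell+1$, so that $\omega=1$. In $L^2(\pi)$, let $\mathcal V$ be the span of the functions $\chi_c(B)=1_{c\in B}$. Their Gram matrix is $\Gamma$, so $\dim\mathcal V=m$. In particular, the support of $\pi$ has at least $m$ members, which is Fisher's inequality. The space $\mathcal V$ contains the constants, because $\sum_c\chi_c=\ell$.

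Multiplication by $\chi_c$ is an orthogonal projection of $L^2(\pi)$. Its compression to $\mathcal V$ has the matrix $\Gamma^{-1}\Gamma_c$. This matrix equals $L_c$ on $\mathcal S_c$, and by (C1) it is idempotent on $\operatorname{span}(e_c,\mathbf 1)$. The compression of an orthogonal projection to a subspace is idempotent exactly when the subspace is invariant.

Hence $D=D_*$ exactly when $\mathcal V$ is invariant under multiplication by every $\chi_c$. In that case $\mathcal V$ contains every product $\prod_{c\in B}\chi_c$, which is the indicator of the single set $B$. So equality is equivalent to $\mathcal V=L^2(\pi)$, that is, to a support of exactly $m$ sets.

It remains to check that the weights are then equal. Let $\mathsf N$ be the square matrix with rows $1_B^\top$ for $B$ in the support. From $\mathsf N^\top\operatorname{diag}(\pi)\,\mathsf N=\Gamma$ we get $1/\pi_B=1_B^\top\Gamma^{-1}1_B$, which depends only on $|B|=\ell$. So $\pi$ is a symmetric design.

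**Convergence:** Suppose that $D_*$ is attained. At $\alpha=\infty$, the claim follows from Theorem 1. For finite $\alpha$, put $n=\binom m\ell$. Any minimizer $\pi$ of $\mathcal J_\alpha$ has $D_*-D(\pi)\le(\log n)/\alpha$. For large $\alpha$ it is therefore close to one of the finitely many maximizers of $D$, say $F$. Put $\eta=\|\pi-F\|_1$.

Near $F$, the polytope agrees with its tangent cone. So the ray from $F$ through $\pi$ stays in $\Pi$ up to a fixed small distance, at which $D$ is below $D_*$ by a fixed amount. Convexity then gives $D_*-D(\pi)\ge c\eta$.

On the other hand, two distributions on $n$ points at distance $\eta\le1/2$ have entropies that differ by at most $\eta\log(n/\eta)$ [16, Theorem 17.3.3]. Thus $\mathcal J_\alpha(\pi)\le\mathcal J_\alpha(F)$ implies $\alpha c\eta\le\eta\log(n/\eta)$. This gives $\eta\le ne^{-c\alpha}$, and Theorem 1 completes the proof. ∎

## Appendix D: One-Hot Targets

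Let $m=2\ell+1\ge7$, so that $m\le\ell^2-\ell+1$. The first assertion of Theorem 5(a) follows from Theorem 4.

For Theorem 5(b), Appendix C shows that every $\pi\in\Pi$ has at least $m$ sets in its support, with equality only for a Hadamard design. If there is no such design, the mass outside the $m$ heaviest sets is positive on the compact set $\Pi$. It is therefore bounded below. It remains to prove (11) and the discontinuity.

### 1. Local Stability

Let $W$ be the inclusion matrix of triples in $\ell$-sets, so that $\Delta=W(\pi-u)$. By (7), the sum of $\Delta$ over the triples containing any set of at most two classes vanishes. By inclusion–exclusion, the sum of $\Delta(\tau')$ over triples with $|\tau'\setminus\tau|=j$ equals $(-1)^j\binom3j\Delta(\tau)$. This gives the standard eigenvalue
$$WW^\top\Delta=\sum_{j=0}^3(-1)^j\binom3j\binom{m-3-j}{m-\ell}\Delta=\binom{m-6}{\ell-3}\Delta.$$
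Since $|\Delta|^2=(W^\top\Delta)\cdot(\pi-u)$, the Cauchy–Schwarz inequality yields $|\Delta|^2\le\binom{m-6}{\ell-3}|\pi-u|^2$.

As $\pi\to u$ within $\Pi$, (8) and (C3) give
$$D=[1+o(1)]\,\frac{3\epsilon^2}{2m\nu^2}\,|\Delta|^2,\qquad\mathrm{KL}(\pi\|u)=\frac{1+o(1)}2\binom m\ell|\pi-u|^2.$$
Consequently,
$$\liminf_{\pi\to u}\frac{\mathrm{KL}(\pi\|u)}{D(\pi)}\ge\frac{m\nu^2\binom m\ell}{3\epsilon^2\binom{m-6}{\ell-3}}=\alpha_s. \tag{D1}$$
The last equality uses
$$\nu=\frac{m+1}{4m},\qquad\binom m\ell\Big/\binom{m-6}{\ell-3}=\frac{64\,m(m-2)(m-4)}{(m+1)(m-1)(m-3)}.$$
So $u$ is a local minimum of $\mathcal J_\alpha$ for $\alpha<\alpha_s$.

### 2. Discontinuity

A Hadamard design has $\mathrm{KL}=\log[\binom m\ell/m]$ and $D=D_*$. This gives the first inequality in (11).

For this design, a fraction $q=(m-3)/[2(m-2)]<1/2$ of the eigenvalues of $L_c$ equal one, and the rest vanish. Since $\lambda_+>\lambda_-$, we have $\epsilon<0$. The eigenvalues of $\epsilon(L_c-qI)$ thus have mean zero and a negative third moment. Using $-\log(1+x)\ge-x+x^2/2-x^3/3$ for $x>-1$, we obtain
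$$D_*\ge\frac{m-2}4\,\epsilon^2q(1-q)=\frac{\epsilon^2(m-1)(m-3)}{16(m-2)}.$$
Hence the ratio of the two sides of the second inequality in (11) is at most
$$\frac{12\log[\binom m\ell/m]}{(m+1)(m-4)}.$$
For $m=7$ this equals $\frac12\log5<1$. For $m\ge11$ we have $\binom m\ell/m\le2^{m-4}$, so it is at most $12\log2/(m+1)<1$. This proves (11).

Choose $\alpha'\in(\alpha_c,\alpha_s)$. By (D1), $\mathrm{KL}\ge\alpha'D$ on a neighborhood of $u$. For $\alpha_c<\alpha<\alpha'$, the minimizers satisfy $\mathrm{KL}<\alpha D$, so they lie outside that neighborhood. Their KL divergence is then bounded below, and hence so is $D$.

Finally, let $\pi_1$ and $\pi_2$ be minimizers at loads $\alpha_1<\alpha_2$. Adding the two optimality inequalities for $\mathrm{KL}-\alpha D$ gives $D(\pi_2)\ge D(\pi_1)$. The lower bound therefore holds for all $\alpha>\alpha_c$. ∎

### 3. Large Targets and Low Temperature

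**Large targets:** Let $m$ be odd, $y_+\to\infty$ and $Ty_+^2\to0$. Then $\kappa\to\infty$ and $x_\pm\to1$. This gives $K_\parallel\to(m+1)^2/(4m)$ and $K_\perp\to(m+1)/(4m)$. By (B2), $\theta\to(m+1)^{-2}$. By (B6), $b\to-1/(m+1)$, and so $g(x_+)/g(x_-)\to m/(m+2)$.

The distribution function of $1-X$ varies regularly at zero with index $2/\pi$. By Karamata's theorem [17], its Laplace transform varies regularly at infinity with index $-2/\pi$. Under the tilt $e^{sX}$, the moment generating function of $s(1-X)$ thus converges to that of a Gamma$(2/\pi)$ variable. Hence $s^2\psi''(s)\to2/\pi$.

It follows that $\beta\lambda_\pm$ is of order $y_+^{-2}$, which dominates $T$. Therefore $r\to m^2/(m+2)^2$. For $m=7$,
$$D_*\to\tfrac52\log\tfrac{341}{405}-\log\tfrac{49}{81}\approx0.0726,\qquad\epsilon\to-\tfrac{160}{341}.$$
The two bounds in (11) tend to approximately $22.2$ and $30.3$.

**Low temperature:** Fix any $m\ge6$ and $y_+\ge1$, and let $T\to0$. We have $K_\perp\ge0.81\nu$ and $K_\parallel\le m$. By (B2), $t_\parallel$ and $t_\perp$ stay in a compact subset of $(0,\infty)$. By (B6), $x_\pm$ stay away from one.

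At any limit point, (B6) holds with $0<S_0\le1/3$. If $x_+=x_-$ there, then $S_0=S\in\{0\}\cup[0.9,1)$, a contradiction. So $r$ stays in a compact subset of $(0,\infty)\setminus\{1\}$. On such a set, the two-sided bound on $D$ in Appendix C.2 is uniform. Hence $\alpha_c$ stays away from $0$ and $\infty$.

## References

[1] A. van Meegen and H. Sompolinsky, *Coding schemes in neural networks learning classification tasks*, Nat. Commun. **16**, 3354 (2025), arXiv:2406.16689.

[2] C. Lauditi, B. Bordelon, and C. Pehlevan, *Adaptive kernel predictors from feature-learning infinite limits of neural networks*, ICML (2025), arXiv:2502.07998.

[3] L. Andreis, F. Bassetti, and C. Hirsch, Electron. J. Probab. **31** (2026), arXiv:2505.08062.

[4] K. Papagiannouli, D. Trevisan, and G. P. Zito, *Beyond NNGP: Large deviations and feature learning in Bayesian neural networks*, arXiv:2602.22925.

[5] Q. Li and H. Sompolinsky, Phys. Rev. X **11**, 031059 (2021).

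[6] R. Pacelli, S. Ariosto, M. Pastore, F. Ginelli, M. Gherardi, and P. Rotondo, Nat. Mach. Intell. **5**, 1497 (2023).

[7] P. Baglioni, A. Corti, M. Gherardi, A. Ingrosso, C. Keup, R. Pacelli, and P. Rotondo, *Two-fluid kernel renormalization: Condensation of hidden units in Bayesian neural networks*, arXiv:2612.35680.

[8] N. Rubin, I. Seroussi, and Z. Ringel, ICLR (2024), arXiv:2310.03789.

[9] J. H. van Lint and R. M. Wilson, *A Course in Combinatorics*, 2nd ed. (Cambridge University Press, 2001), Chaps. 18 and 19.

[10] J. Villain, R. Bidaux, J.-P. Carton, and R. Conte, *Order as an effect of disorder*, J. Phys. (Paris) **41**, 1263 (1980).

[11] V. Papyan, X. Y. Han, and D. L. Donoho, Proc. Natl. Acad. Sci. USA **117**, 24652 (2020).

[12] P. Súkeník, C. Lampert, and M. Mondelli, *Neural collapse vs. low-rank bias: Is deep neural collapse really optimal?*, NeurIPS (2024).

[13] J. Alcala, R. Andreeva, V. A. Kobzar, D. G. Mixon, S. Na, S. Sule, and Y. Xie, *Neural collapse in the orthoplex regime*, arXiv:2603.20587.

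[14] R. A. Bailey and P. J. Cameron, *Combinatorics of optimal designs*, in *Surveys in Combinatorics 2009* (Cambridge University Press, 2009).

[15] R. B. Griffiths, C. A. Hurst, and S. Sherman, J. Math. Phys. **11**, 790 (1970).

[16] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. (Wiley, 2006).

[17] W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. (Wiley, 1971), Sec. XIII.5.
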